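# A short proof of the optimal bounds for noisy binary search

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the noisy binary search problem of Karp and Kleinberg. There are $n$ coins, sorted by their unknown heads probabilities, and we must find by tossing them where these probabilities cross a target value. Karp and Kleinberg showed that the optimal number of flips is $\Theta(\varepsilon^{-2}\log n)$ for a given tolerance $\varepsilon$, and $\Theta(\varepsilon^{-2}(\log n+\log\log(1/\varepsilon)))$ when $\varepsilon$ is the unknown distance from the target to the nearest coin. We give a short, self-contained proof of both statements. The upper bounds come from a single multiplicative weights loop, which has no bias amplification, backtracking or final test. The lower bounds come from one application of the Cauchy–Schwarz inequality. The only tail bound we use is Markov's.

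## 1 Introduction

**1.1 Problem Statements and Results** An instance $P$ consists of a known target $\tau\in[0,1]$ and $n\ge1$ coins with unknown heads probabilities $p_1\le\dots\le p_n$. Put $p_0=0$ and $p_{n+1}=1$. An algorithm flips coins adaptively, with independent outcomes, and then returns an index $i\in\{0,\dots,n\}$. We measure its error by the distance from $\tau$ to $[p_i,p_{i+1}]$,

$$d_\tau(i)=\max\{p_i-\tau,\ 0,\ \tau-p_{i+1}\}.$$

Call $i$ *$\varepsilon$-good* if $d_\tau(i)\le\varepsilon$, and a *crossing* if $d_\tau(i)=0$.

In the first version of the problem, $\varepsilon\in(0,1]$ is given and the algorithm must return an $\varepsilon$-good index. In the second version, the gap $\varepsilon(P)=\min_{1\le j\le n}|p_j-\tau|$ is positive but unknown. The crossing is then unique, every other index has error at least $\varepsilon(P)$, and the algorithm must return the crossing. (This is the requirement used in Proposition 3.1 and Theorem 6.2 of [12].) In both versions the answer must be correct with probability at least $3/4$ on every instance.

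We prove the main theorem of Karp and Kleinberg [12]. The first version can be solved with $O(\log(n)/\varepsilon^2)$ flips, and the second with an expected number of flips that is

$$O\left(\frac{\log n+\log\log(1/\varepsilon(P))}{\varepsilon(P)^2}\right).$$

For every fixed $\tau\in(0,1)$, neither bound can be improved by more than a constant factor. Inside asymptotic notation, logarithmic terms are understood to be at least $1$. The bounds are not new; our contribution is the proof.

**1.2 The Naive Algorithm and Its Repairs** Ordinary binary search, with each comparison repeated often enough for a union bound, loses a factor of $\log\log n$. When all coins are well separated from the target, this factor can be removed by Bayesian updating [2, 6] or by a walk on the search tree that may back up [5, 8]. The first version is harder, because many coins may be indistinguishable from the target and the search need not settle on any one index.

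The earlier solutions known to us all handle this with an extra stage. Karp and Kleinberg first simulate coins for which $\tau=1/2$ and $\varepsilon$ is constant. One of their algorithms then produces two candidates and runs a test to choose between them, and the other interrupts a tree walk with termination tests. Cheshire, Ménard and Carpentier [4] follow a tree walk with a procedure that filters the visited coins by their empirical means. Gretta and Price [10] show that a Bayesian learner spends some fraction of its time at good indices, and extract one by a recursive search and a test. They also obtain the sharp leading constant, which we do not attempt. For the second version, [12] uses two further simulation lemmas, and the running time analysis of the last one is deferred to a full version.

**1.3 One Loop and One Change of Measure** Our algorithm keeps a weight on each index. It finds the weighted median $m$ and flips *both* coins $m$ and $m+1$. The first flip updates only the weights to the left of $m$, the second updates only those to the right, and the weight of $m$ is unchanged. Under this rule the expected gain of the crossing is exactly $d_\tau(m)$, while the weighted average of the expected gains is at most $d_\tau(m)/2$. This holds in every round, whether $m$ is good or not and however heavy it is. It bounds the *sum* of the errors of the queried indices, so their median can be returned without a test.

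For the second version we run the same algorithm at the two targets $\tau\pm2^{-k}$, for $k=1,2,\dots$, until the two answers agree. Agreement certifies the answer, so no further sampling procedure is needed.

For the lower bounds we keep the plan of [12], which is to find disjoint events that cannot all be likely when every coin has heads probability $\tau$. One second moment estimate replaces the four lemmas on Kullback–Leibler divergence used there.

**1.4 Applications and Sources** Applications to ranking, pricing and admissions are described in [12]; a more recent one is private quantile estimation [1].

Several of our ingredients are borrowed. Querying a weighted median goes back to Horstein [11] and to Burnashev and Zigangirov [2]. Our potential function is essentially that of [2], also used by Nowak [14], and the exponential update and its second order analysis are standard for the Hedge algorithm [9]. The median of the queried indices is one of the two candidates in [12, Section 4]. That section and [10, Lemma 1.6] are the closest predecessors of our Section 3, and [10] already achieves an additive dependence on the logarithm of the inverse failure probability. Halving a guess for the gap, with summable failure probabilities, is a standard device that appears in [12]. Dummy coins outside $[0,1]$ appear in [4].

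The iterated logarithm lower bound originates with Farrell [7], and Chen and Li [3] give another proof and a strengthening. Inequality (4.1) below is a known observation; see [13, Lemma 9]. Our proofs do not assume any of these results.

## 2 Reduction to the case of known $\varepsilon$

We will use targets slightly outside $[0,1]$, so from now on we set $p_0=-\frac12$ and $p_{n+1}=\frac32$. This does not change $d_\tau$ for any $\tau\in[0,1]$.

By a *search procedure* we mean an algorithm $\mathrm{Search}(\theta,\varepsilon,\delta)$, defined for $\theta\in[-\frac12,\frac32]$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, with two properties. It always makes $O(\varepsilon^{-2}\ln((n+1)/\delta))$ flips, and with probability at least $1-\delta$ it *succeeds*, meaning that its output $i$ satisfies $d_\theta(i)\le\varepsilon$. We construct one in Section 3.

PROPOSITION 2.1. *A search procedure yields both upper bounds of Section 1.1.*

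*Proof.* For the first version, call $\mathrm{Search}(\tau,\varepsilon,1/4)$.

For the second, work in phases $k=1,2,\dots$. In phase $k$ put $\gamma=2^{-k}$ and call

$$\mathrm{Search}\Big(\tau-\gamma,\ \gamma,\ \frac1{16k^2}\Big)\qquad\text{and}\qquad\mathrm{Search}\Big(\tau+\gamma,\ \gamma,\ \frac1{16k^2}\Big).$$

If the two calls return the same index, output it and halt.

Suppose both calls succeed and return $i$. The first gives $p_i\le\tau$ and the second gives $p_{i+1}\ge\tau$, so $i$ is the crossing. A wrong answer therefore has probability at most $\sum_k 1/(8k^2)<1/4$.

Let $K$ be the least integer with $2\cdot2^{-K}<\varepsilon(P)$, so that $K\ge2$ and $2^K\le4/\varepsilon(P)$. In a phase $k\ge K$, a successful call returns an index with $d_\tau(i)\le2\gamma<\varepsilon(P)$, and this can only be the crossing. Each such phase, if reached, thus halts with probability at least $7/8$. Hence phase $K+j$ is reached with probability at most $8^{-j}$, and the algorithm halts almost surely.

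Phase $k$ makes $O(c_k)$ flips, where $c_k=4^k\ln((n+1)k)$. We have $c_{K-j}\le4^{-j}c_K$ and $c_{K+j}\le4^j(j+1)c_K$. Up to a constant factor, the expected number of flips is therefore at most

$$c_K\Big(\sum_{j\ge1}4^{-j}+\sum_{j\ge0}(j+1)2^{-j}\Big)\le5c_K\le80\cdot\frac{\ln(n+1)+\ln\log_2(4/\varepsilon(P))}{\varepsilon(P)^2}.\qquad\square$$

## 3 A multiplicative weights algorithm without tests

Record heads as $1$ and tails as $0$. A "flip" of the dummy coin $0$ or $n+1$ returns the constant $p_0$ or $p_{n+1}$. In every case, a flip of coin $j$ has mean $p_j$ and lies in $[-\frac12,\frac32]$.

Given $\theta,\varepsilon,\delta$, set $\eta=\varepsilon/128$ and $T=\lceil1024\,\varepsilon^{-2}\ln((n+1)/\delta)\rceil$. Start with weights $w(0)=\dots=w(n)=1$, and write $\pi(i)=w(i)/\sum_jw(j)$. Each round $t=1,\dots,T$ has three steps.

1. Let $m=m_t$ be the least index with $\sum_{i\le m}\pi(i)\ge\frac12$. Then each of the sets $\{i<m\}$ and $\{i>m\}$ has $\pi$-mass at most $\frac12$.
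2. Flip coins $m$ and $m+1$, with outcomes $X$ and $Y$.
3. Multiply each $w(i)$ by $e^{\eta g(i)}$, where the *gain* $g(i)$ is

$$g(i)=\begin{cases}X-\theta&\text{if }i<m,\\ 0&\text{if }i=m,\\ \theta-Y&\text{if }i>m.\end{cases}$$

The output is a median $v$ of $m_1,\dots,m_T$, namely the $\lceil T/2\rceil$-th smallest.

For the analysis, write $d=d_\theta$ and fix an index $i^*$ with $p_{i^*}\le\theta\le p_{i^*+1}$. Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$. These rounds determine $m_t$ and the distribution $\pi$ used in step 1.

LEMMA 3.1. *In every round, $\mathbb E_t[g(i^*)]=d(m_t)$ and $\sum_i\pi(i)\,\mathbb E_t[g(i)]\le d(m_t)/2$.*

*Proof.* The expected gain is $p_m-\theta$ to the left of $m$, zero at $m$, and $\theta-p_{m+1}$ to the right. By definition, $d(m)$ is the largest of these three numbers. Since $p_m\le p_{m+1}$, at most one of them is positive, and a positive one applies to a set of mass at most $\frac12$. This proves the inequality.

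If $i^*<m$ then $\theta\le p_m$, so $d(m)=p_m-\theta$. If $i^*>m$ then $\theta\ge p_{m+1}$, so $d(m)=\theta-p_{m+1}$. If $i^*=m$ then $d(m)=0$. This proves the equality. $\square$

THEOREM 3.1. *The algorithm makes at most $2T$ flips, and $d(v)\le\varepsilon$ with probability at least $1-\delta$. It is therefore a search procedure.*

*Proof.* Let $\Phi_t$ be the value of $\sum_iw(i)/w(i^*)$ after round $t$. Then $\Phi_0=n+1$, $\Phi_t\ge1$, and

$$\frac{\Phi_t}{\Phi_{t-1}}=\sum_i\pi(i)\,e^{\eta(g(i)-g(i^*))}.$$

Since $|g|\le2$, each exponent has absolute value at most $4\eta\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then Lemma 3.1, we get

$$\mathbb E_t\left[\frac{\Phi_t}{\Phi_{t-1}}\right]\le1-\frac\eta2\,d(m_t)+16\eta^2\le\exp\Big(16\eta^2-\frac\eta2\,d(m_t)\Big).$$

The total error $D_t=d(m_1)+\dots+d(m_t)$ is determined before the flips of round $t$. So each round multiplies $\mathbb E[\Phi_te^{\eta D_t/2}]$ by at most $e^{16\eta^2}$. As $\Phi_T\ge1$, it follows that

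$$\mathbb E\big[e^{\eta D_T/2}\big]\le(n+1)\,e^{16\eta^2T}.$$

Suppose that $d(v)>\varepsilon$. Either $p_v>\theta+\varepsilon$, and then $d(i)>\varepsilon$ for all $i\ge v$, or $p_{v+1}<\theta-\varepsilon$, and then $d(i)>\varepsilon$ for all $i\le v$. Since $v$ is a median of the $m_t$, in both cases $D_T\ge\varepsilon T/2$. By Markov's inequality this has probability at most

$$(n+1)\exp\Big(16\eta^2T-\frac{\eta\varepsilon T}4\Big)=(n+1)\,e^{-\varepsilon^2T/1024}\le\delta.\qquad\square$$

Together with Proposition 2.1, this proves both upper bounds.

## 4 Second moment lower bounds

Fix $n\ge1$ and $\tau\in(0,1)$, and put $\sigma^2=\tau(1-\tau)$. Fix an algorithm, possibly randomized, and let $N$ be the number of flips it makes. We use the same symbol for an instance and for the law of the algorithm's run on it. Let $Q$ be the law when all $n$ coins have heads probability exactly $\tau$. We do not assume that the algorithm halts under $Q$.

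LEMMA 4.1. *Suppose that the instance $P$ has $|p_j-\tau|\le\Delta$ for $1\le j\le n$. Let $T\ge0$, and let $\mathcal E$ be an event determined by the algorithm's random seed and the first $\lfloor T\rfloor$ outcomes. Then*

$$P(\mathcal E)^2\le e^{T\Delta^2/\sigma^2}\,Q(\mathcal E).$$

*Proof.* If the algorithm halts early, pad its run with flips of coin $1$. The likelihood ratio of $P$ to $Q$ on the seed and the first $\lfloor T\rfloor$ outcomes is a product $L=\prod_t\ell_t$. If the $t$-th flip uses coin $j$, then $\ell_t$ is $p_j/\tau$ on heads and $(1-p_j)/(1-\tau)$ on tails. Under $Q$, given the seed and the earlier outcomes, $\ell_t^2$ has mean

$$\frac{p_j^2}{\tau}+\frac{(1-p_j)^2}{1-\tau}=1+\frac{(p_j-\tau)^2}{\sigma^2}\le e^{\Delta^2/\sigma^2}.$$

Hence $\mathbb E_Q[L^2]\le e^{T\Delta^2/\sigma^2}$. By Cauchy–Schwarz, $P(\mathcal E)^2=(\mathbb E_Q[L\mathbf 1_{\mathcal E}])^2\le\mathbb E_Q[L^2]\,Q(\mathcal E)$. $\square$

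THEOREM 4.1. *Let $0<2\varepsilon\le\min(\tau,1-\tau)$. Suppose that on every instance of gap $2\varepsilon$, the algorithm returns an $\varepsilon$-good index with probability at least $3/4$. Then on some such instance*

$$\mathbb E[N]\ge\frac{\sigma^2\ln(0.504(n+1))}{100\,\varepsilon^2}.$$

*Proof.* For $0\le i\le n$, let $P_i$ give heads probability $\tau-2\varepsilon$ to the first $i$ coins and $\tau+2\varepsilon$ to the rest. Its only $\varepsilon$-good index is $i$. Let $M$ be the largest value of $\mathbb E[N]$ on these instances, which we may assume is finite.

Let $\mathcal E_i$ be the event that $N\le25M$ and the output is $i$. By Markov's inequality, $P_i(\mathcal E_i)\ge\frac34-\frac1{25}=0.71$. These events are disjoint, so summing Lemma 4.1 over $i$ gives

$$0.71^2\,(n+1)\le e^{100M\varepsilon^2/\sigma^2}\sum_iQ(\mathcal E_i)\le e^{100M\varepsilon^2/\sigma^2}.$$

Since $0.71^2>0.504$, the claim follows on taking logarithms. $\square$

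THEOREM 4.2. *Suppose that the algorithm solves the second version. Then, even if $n=1$, there are instances of arbitrarily small gap $\varepsilon$ on which*

$$\mathbb E[N]\ge\frac{\sigma^2\ln\ln(1/\varepsilon)}{20\,\varepsilon^2}.$$

*Proof.* Let $P^x$ give every coin heads probability $\tau+x$. The crossing is $0$ when $x>0$ and $n$ when $x<0$. Fix a finite $s$. The event that $N\le s$ and the output is $0$ has $P^x$-probability at most $1/4$ for $x<0$. The event that $N\le s$ and the output is not $0$ has $P^x$-probability at most $1/4$ for $x>0$. Both probabilities are polynomials in $x$, so letting $x\to0$ gives

$$Q(N\le s)\le\tfrac12.\tag{4.1}$$

Set $\varepsilon_k=e^{-k^2}$ and $T_k=\sigma^2\varepsilon_k^{-2}\ln k$. The events $\mathcal W_k=\{T_{k-1}<N\le T_k\}$, $k\ge2$, are disjoint, and the harmonic series diverges. So $Q(\mathcal W_k)\le1/(100k)$ for infinitely many $k$.

Take any sufficiently large such $k$, and let $P=P^{\varepsilon_k}$. Lemma 4.1 and (4.1) give

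$$P(\mathcal W_k)^2\le k\,Q(\mathcal W_k)\le0.01,\qquad P(N\le T_{k-1})^2\le\tfrac12\exp\big(e^{2-4k}\ln(k-1)\big)\le0.64.$$

Thus $P(N>T_k)\ge1-0.1-0.8=0.1$, and so $\mathbb E[N]\ge T_k/10$. This is the stated bound, because $\ln\ln(1/\varepsilon_k)=2\ln k$. $\square$

Theorem 4.1 shows that the bound for the first version is optimal. It also applies to any algorithm for the second version, since a crossing is $\varepsilon$-good. Take a small gap $\Delta$ supplied by Theorem 4.2, and apply Theorem 4.1 with $2\varepsilon=\Delta$. The larger of the two lower bounds is at least their average, so some instance of gap $\Delta$ requires

$$\Omega\left(\sigma^2\cdot\frac{\log n+\log\log(1/\Delta)}{\Delta^2}\right)$$

flips in expectation. Hence the bound for the second version is optimal as well.
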